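\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}

\title{Rational Curves and the Resolution Limit of\\ Multi-snapshot Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the resolution limit for locating $n$ clustered point sources from $T$ snapshots of Fourier data depends on the amplitude matrix. For almost every amplitude matrix, in every spatial dimension, the limit has order $\Omega^{-1}\sigma^{1/(2n-1-\nu)}$. Here $\Omega$ is the cut-off frequency, $\sigma$ is the noise level, and $\nu$ is the least degree of a real rational curve through the $n$ amplitude vectors, viewed as points of a real projective space. In one dimension a convex program attains this order. For generic complex amplitudes, $2n-1-\nu$ equals $n$ when $T\ge n/2$. For smaller $T$ it equals $n+\lfloor (n-2)/T\rfloor$ if the floor is even, and is at most one less if the floor is odd. The ambiguity cannot be removed: for eight sources and two random snapshots, both exponents have positive probability. We also find the best exponent over all amplitude matrices. It is attained by on--off patterns, and random patterns need about twice as many snapshots to match it.
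\end{abstract}

\section{Introduction}
This paper concerns the separation at which point sources can still be located from several noisy, band-limited snapshots. The sources keep their positions, while their amplitudes vary between snapshots and are unknown. This is the situation in direction-of-arrival estimation and in microscopy with unknown illumination. Two extreme cases are understood. From one snapshot, the worst-case resolution limit for $n$ sources has order $\Omega^{-1}\sigma^{1/(2n-1)}$ \cite{BGY,LZ}. Liu, Yu, Sabet, Pelkmans and Ammari \cite{LYSPA} proved that the order improves to $\Omega^{-1}\sigma^{1/n}$ when the $n\times T$ amplitude matrix $\A$ has rank $n$. Their upper bound is a multiple of
\begin{equation}\label{eq:old}
\frac1\Omega\Big(\frac{\sigma}{\sigma_{\infty,\min}(\A^\top)}\Big)^{1/n},
\qquad \sigma_{\infty,\min}(\A^\top)=\min_{z\in\C^n,\ \|z\|_\infty\ge1}\|\A^\top z\|_\infty ,
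\end{equation}
and they conjectured that it gives the true order for each given $\A$. But \eqref{eq:old} is infinite whenever there are fewer snapshots than sources. It therefore does not say what a second or a third snapshot is worth. We answer this question by finding the resolution limit of a given amplitude matrix, with no assumption on its rank.

\subsection{Our contribution and related work}
Let $a_1,\dots,a_n\in\C^T=\R^{2T}$ be the rows of $\A$. Let $\cD(\A,\sigma)$ be the separation beyond which the sparsest solution locates all sources, wherever they lie in the cluster region. Let $\deg(\A)$ be the least degree of a nonzero vector polynomial $P$ such that $P(x_j)\in\R a_j$ for some distinct real $x_1,\dots,x_n$. Informally, Theorem \ref{thm:main} states that for almost every $\A$,
\begin{equation}\label{eq:intro}
\cD(\A,\sigma)\asymp\frac1\Omega\,\sigma^{\frac1{n+s(\A)}},\qquad s(\A)=n-1-\deg(\A).
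\end{equation}
A version that allows small perturbations of $\A$ holds for every $\A$. The location error is of order $\Omega^{-1}\mathrm{SRF}^{\,n+s(\A)-1}\sigma$, where $\mathrm{SRF}$ is the super-resolution factor. This rate is optimal and is attained by a convex program (Theorem \ref{thm:stab} and Proposition \ref{prop:lower}).

Formula \eqref{eq:intro} turns the resolution problem into a question of real enumerative geometry. Theorem \ref{thm:generic} answers it. For almost every complex $\A$ we have $s(\A)=0$ if $T\ge n/2$, and otherwise
\begin{equation}\label{eq:intro2}
2\Big\lfloor\frac{n-2}{2T}\Big\rfloor\le s(\A)\le\Big\lfloor\frac{n-2}{T}\Big\rfloor .
\end{equation}
The upper value is always taken on an open set. The lower bound holds because certain counts of complex rational curves are odd, which forces one of the curves to be real. That curve determines a source configuration which is hard to resolve. Theorem \ref{thm:design} shows that specially designed amplitudes do better than generic ones. For ten sources with complex amplitudes, $\cD\asymp\Omega^{-1}\sigma^{1/k}$ with the following values of $k$.
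\begin{center}
\begin{tabular}{lccccc}
\toprule
number of snapshots $T$&1&2&3&4&$\ge5$\\
\midrule
almost every $\A$&18&14&12&12&10\\
best $\A$&14&12&11&11&10\\
\bottomrule
\end{tabular}
\end{center}
In comparison, the single-snapshot theory gives $k=19$, and \cite{LYSPA} gives $k=10$ for $T\ge10$.

Besides \cite{LYSPA}, the closest works are \cite{HLW,WLJC}, which treat the phases in one snapshot. He, Liu and Wang \cite{HLW} show that a phase difference improves the two-point location exponent from $1/3$ to $1/2$. This is the case $n=2$, $T=1$ of \eqref{eq:intro}. Wen, Lu, Jiang and Chui \cite{WLJC} determine the Bayes risk for a single-scale cluster whose phases are uniform and independent of its shape. They find the resolution scale $\sigma^{1/k}$ with $k=n+\lfloor(n-1)/2\rfloor$. That is an average over configurations. The limit studied here and in \cite{LYSPA} is a guarantee for all configurations, and for generic phases and $T=1$ it has $k=2n-2$.

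The super-resolution bounds for multi-snapshot MUSIC and ESPRIT in \cite{LZGL,HL} assume that $\A$ has rank $n$. Rank-deficient amplitudes are classically handled by spatial smoothing \cite{PK}; see \cite{Yang} for a nonasymptotic analysis and \cite{WZ} for noiseless identifiability. For fixed locations, the linear system \eqref{eq:rel} below is a real form of the rank condition of forward--backward smoothing. Its determinant for $T=1$ appears in \cite{WLJC}. Our contribution is to eliminate the locations. This takes an estimate that is uniform over clusters with arbitrarily many scales (Theorem \ref{thm:key}), and a reduction to rational curves.

The facts about rational curves that we use are due to Georgieva and Zinger \cite{GZ}, Itenberg, Kharlamov and Shustin \cite{IKS}, Koll\'ar \cite{Kollar}, and Sacchiero and Ran (see \cite{ALY}). Odd degrees have been used in a similar spirit to find real ambiguities in phase retrieval \cite{CEHV}.

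\subsection{Organization of the paper}
Sections \ref{sec:1d} and \ref{sec:hd} state the results on the line and in $\R^d$. Section \ref{sec:key} establishes the uniform estimate. Section \ref{sec:proofs} derives the resolution and stability theorems from it, and Section \ref{sec:geom} computes $s(\A)$ for generic $\A$. The appendices prove Propositions \ref{prop:lower} and \ref{prop:gauss}.

\section{One-dimensional case}\label{sec:1d}
\subsection{Problem setting}
Let $n\ge2$, $c_0\ge1$ and $\cO=[-\frac{c_0n\pi}{4\Omega},\frac{c_0n\pi}{4\Omega}]$. We treat complex and real amplitudes together. Let $V=\C^T$ or $V=\R^T$, and let
\[
R=\dim_\R V,
\]
so that $R=2T$ or $R=T$. We write $\|\cdot\|$ for the maximum norm on $\C^T$. An \emph{amplitude matrix} is a matrix $\A\in V^n$ whose rows $a_1,\dots,a_n$ satisfy $m_{\min}:=\min_j\|a_j\|>0$. For distinct locations $y_j\in\cO$, the $T$ snapshots are the coordinates of
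\begin{equation}\label{eq:model}
\Y(\omega)=\sum_{j=1}^na_je^{iy_j\omega}+\W(\omega),\qquad \|\W(\omega)\|<\sigma,\qquad|\omega|\le\Omega .
\end{equation}
We put $d_{\min}=\min_{j\ne l}|y_j-y_l|$ and $\mathrm{SRF}=\pi/(\Omega d_{\min})$.

A finite set $\{\widehat y_l\}\subset\cO$ is \emph{admissible} if there are $\widehat a_l\in\C^T$ with
\[
\Big\|\sum_l\widehat a_le^{i\widehat y_l\omega}-\Y(\omega)\Big\|<\sigma,\qquad|\omega|\le\Omega .
\]
The $l_0$ problem of \cite{LYSPA} asks for an admissible set of least cardinality. A set \emph{resolves} the sources if it has $n$ points and, after reordering, $|\widehat y_j-y_j|<d_{\min}/2$ for all $j$.

The \emph{resolution limit} $\cD(\A,\sigma)$ is the least $D\ge0$ with the following property: for all locations with $d_{\min}>D$ and all noise as in \eqref{eq:model}, every solution of the $l_0$ problem resolves the sources. Since the true locations are admissible, it is equivalent to require that every admissible set with at most $n$ points resolves them.

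The symbols $\lesssim$ and $\asymp$ refer to $\sigma\to0$. Their constants may depend on $\A$ and $c_0$, but not on $\sigma$ or $\Omega$.

\subsection{Main results}
A \emph{relation of order $s$} for $\A\in V^n$ consists of distinct real numbers $x_1,\dots,x_n$ and a nonzero vector $w\in\R^n$ such that
\begin{equation}\label{eq:rel}
\sum_{j=1}^nw_jx_j^k\,a_j=0,\qquad0\le k<s .
\end{equation}
Let $\cZ_s\subset V^n$ be the set of matrices that have such a relation. Then $V^n=\cZ_0\supset\cZ_1\supset\cdots$. Since Vandermonde matrices are invertible, $\cZ_n$ is the closed set of matrices with a zero row. For an amplitude matrix, define
\[
s(\A)=\max\{s:\A\in\cZ_s\},\qquad\bar s(\A)=\max\{s:\A\in\overline{\cZ_s}\}.
\]
Thus $0\le s(\A)\le\bar s(\A)\le n-1$.

Relations correspond to curves, by the classical duality of Reed--Solomon codes. Let $q(x)=\prod_j(x-x_j)$, and let $P$ be the $V$-valued polynomial of degree less than $n$ with $P(x_j)=w_jq'(x_j)a_j$. For large $x$,
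\begin{equation}\label{eq:dual}
\frac{P(x)}{q(x)}=\sum_j\frac{w_ja_j}{x-x_j}=\sum_{k\ge0}x^{-k-1}\sum_jw_jx_j^ka_j .
\end{equation}
Hence \eqref{eq:rel} holds if and only if $\deg P\le n-1-s$. Therefore
\begin{equation}\label{eq:deg}
s(\A)=n-1-\deg(\A),
\end{equation}
where $\deg(\A)$ is the least degree of a nonzero $V$-valued polynomial with $P(x_j)\in\R a_j$ at some distinct real $x_j$. If no $P(x_j)$ vanishes, $P$ parametrizes a real rational curve through the points $[a_j]\in\mathbb{RP}^{R-1}$. The definition also allows the curve to skip a point at the cost of one degree.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Every amplitude matrix satisfies
\[
\Omega^{-1}\sigma^{\frac1{n+s(\A)}}\lesssim\cD(\A,\sigma)\lesssim\Omega^{-1}\sigma^{\frac1{n+\bar s(\A)}}.
\]
\item[(ii)] Outside a closed set of measure zero in $V^n$ we have $s(\A)=\bar s(\A)$, and hence
\[
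\cD(\A,\sigma)\asymp\Omega^{-1}\sigma^{\frac1{2n-1-\deg(\A)}} .
\]
\item[(iii)] For every amplitude matrix and every sufficiently small neighborhood $U\subset V^n$ of it,
\[
\sup_{\A'\in U}\cD(\A',\sigma)\asymp\Omega^{-1}\sigma^{\frac1{n+\bar s(\A)}},
\]
with constants that also depend on $U$.
\end{enumerate}
\end{thm}

The next theorem evaluates the exponent in terms of the number of snapshots. If $n\le R$, generic rows are independent over $\R$, so $s(\A)=\bar s(\A)=0$. If $R=1$, then $s(\A)=n-1$ for every $\A$. It remains to consider $2\le R<n$.

\begin{thm}\label{thm:generic}
Let $2\le R<n$ and $s_*=\lfloor(2n-4)/R\rfloor$.
\begin{enumerate}
\item[(i)] We have $s(\A)\le s_*$ for almost every $\A$, with equality on a nonempty open set.
\item[(ii)] If $R$ is even, in particular for complex amplitudes, then $s(\A)\ge2\lfloor s_*/2\rfloor$ for almost every $\A$.
\item[(iii)] If $R\in\{2,3\}$, or if $R=4$ and $4\nmid n$, then $s(\A)=s_*$ for almost every $\A$.
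\item[(iv)] If $R=4$ and $4\mid n$, then each of the values $s_*$ and $s_*-1$ is taken on a nonempty open set.
\end{enumerate}
\end{thm}

For example, take eight sources and two snapshots with independent complex Gaussian amplitudes. The resolution limit has order $\sigma^{1/10}$ with positive probability, and order $\sigma^{1/11}$ with positive probability.

\begin{remark}
When $R\ge6$ is even and $s_*$ is odd, we do not decide whether $s_*-1$ is taken on an open set. For an odd number $T\ge5$ of real snapshots, part (i) applies, and an almost sure lower bound follows from (ii) with $R=T+1$ by deleting a column. We do not claim that this lower bound is sharp.
\end{remark}

The upper bound in Theorem \ref{thm:main} is quantitative and can be attained efficiently. For $0\le s\le n-1$, define the \emph{incoherence of order $s$} by
\begin{equation}\label{eq:rho}
\rho_s(\A)=\inf_{\A'\in\cZ_{s+1}}\ \max_j\frac{\|a'_j-a_j\|}{\|a_j\|}.
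\end{equation}
Then $\rho_0\le\rho_1\le\dots\le\rho_{n-1}=1$, and $\rho_s(\A)>0$ if and only if $s\ge\bar s(\A)$.

Our algorithm is a convex form of Prony's method, written in the tangent variable of unitary ESPRIT \cite{HN}. Put $h=\Omega/(2c_0n)$ and $N=2n-1$. For $0\le k\le N$, define $\beta_{k,l}$ and $M_k$ by
\begin{equation}\label{eq:moments}
\cos^{N-k}t\,\sin^kt=\sum_{l=0}^N\beta_{k,l}e^{i(2l-N)t},\qquad M_k=\sum_{l=0}^N\beta_{k,l}\Y\big((2l-N)h\big).
\end{equation}
Over real polynomials $p(x)=\sum_{k=0}^np_kx^k$, solve
\begin{equation}\label{eq:convex}
\text{minimize }\ \mathcal E(p):=\max_{0\le l<n}\Big\|\sum_{k=0}^np_kM_{k+l}\Big\|
\quad\text{subject to }\ p_n=1,\ \ \sum_k|p_k|\le2^{n/2}.
\end{equation}
The output is the set of points $h^{-1}\arctan\widehat x$, where $\widehat x$ runs over the real roots of a minimizer. The method needs $n$ and $\cO$, but no information on $\A$ or $\sigma$.

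\begin{thm}\label{thm:stab}
Let $\bar s(\A)\le s\le n-1$ and $C(n,s)=2n(8ec_0)^n(16c_0n^2)^s$. Suppose that
\begin{equation}\label{eq:eta}
\eta:=\frac{C(n,s)}{(\Omega d_{\min})^{n+s}}\cdot\frac{\sigma}{\rho_s(\A)\,m_{\min}}<\frac12 .
\end{equation}
Let $\{\widehat y_l\}$ be an admissible set with at most $n$ points, or the output of \eqref{eq:convex}. Then it has exactly $n$ points and, after reordering,
\[
|\widehat y_j-y_j|\le\eta\,d_{\min}=\frac{C(n,s)}{\pi^{n+s-1}\Omega}\,\mathrm{SRF}^{\,n+s-1}\frac{\sigma}{\rho_s(\A)\,m_{\min}},\qquad1\le j\le n .
\]
\end{thm}

\subsection{Lower bound for the resolution estimate}
The following proposition, proved in Appendix \ref{app:lower}, converts a curve of least degree into a configuration that is hard to resolve.

\begin{prop}\label{prop:lower}
Let $\A$ be an amplitude matrix and $s=s(\A)$. There are real numbers $x_j$ with $\min_{j\ne l}|x_j-x_l|=1$ and constants $K,\tau_0>0$, all depending only on $\A$, with the following property. Let $0<\Omega\tau\le\tau_0$, $0<\theta\le1/2$ and $y_j=\tau x_j$. Then $y_j\in\cO$, and there are distinct $\widehat y_1,\dots,\widehat y_n\in\cO$ and $\widehat a_1,\dots,\widehat a_n\in V$ with $\max_j\min_l|y_j-\widehat y_l|=\theta\tau$ and
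\begin{equation}\label{eq:lower}
\Big\|\sum_ja_je^{iy_j\omega}-\sum_l\widehat a_le^{i\widehat y_l\omega}\Big\|\le K\theta(\Omega\tau)^{n+s},\qquad|\omega|\le\Omega .
\end{equation}
If $\theta\le1/4$, then also $\|\widehat a_j-a_j\|\le K\theta$ for all $j$.
\end{prop}

For small $\sigma$, take $\theta=\sigma/(2K(\Omega\tau)^{n+s})$. The two configurations can then produce the same data, so any estimator errs by at least $\theta\tau/2$ on one of them. This is a constant multiple of $\Omega^{-1}\mathrm{SRF}^{\,n+s-1}\sigma$. When $s(\A)=\bar s(\A)$, the rate in Theorem \ref{thm:stab} is therefore optimal among all estimators, even those that know a small neighborhood containing $\A$.

\subsection{Comparison with the full-rank and single-snapshot cases}
The choice $s=n-1$ in Theorem \ref{thm:stab} gives the single-snapshot order $(\sigma/m_{\min})^{1/(2n-1)}$. At the other end, the definitions give $\rho_0(\A)\ge\sigma_{\infty,\min}(\A^\top)/(n\max_j\|a_j\|)$. So $s=0$ recovers \eqref{eq:old} for rows of comparable size.

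The conjectured converse of \eqref{eq:old} cannot hold with a constant independent of $\A$. Take a generic complex $\A$ with $n/2\le T<n$, so that $\cD(\A,\sigma)\asymp\Omega^{-1}\sigma^{1/n}$. Append $n$ columns to form $\A_\epsilon=(\A,\epsilon I_n)$. Since $\A^\top$ has a complex kernel, $\sigma_{\infty,\min}(\A_\epsilon^\top)=\epsilon$. Further snapshots can only remove admissible sets, so $\cD(\A_\epsilon,\sigma)\le\cD(\A,\sigma)$. Thus \eqref{eq:old} is too large by a factor of order at least $\epsilon^{-1/n}$.

\subsection{Random and designed amplitudes}
For Gaussian amplitudes, the constant in the resolution bound is polynomial in $n$.

\begin{prop}\label{prop:gauss}
Let $2\le R<n$ and $0<\gamma<1$. Suppose that the $nR$ real coordinates of $\A$ are independent standard Gaussians. With probability at least $1-\gamma$,
\[
\cD(\A,\sigma)\le\frac{16c_0n^{10}}\Omega\Big(\frac{\sigma}{\gamma^2}\Big)^{\frac1{n+s_*}}\qquad\text{for all }\sigma>0 .
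\]
\end{prop}

Random amplitudes are nevertheless not the best choice. Call $\A$ an \emph{on--off design} if its rows belong to the standard real basis of $V$, and each basis vector is used at most $\lceil n/R\rceil$ times. For real amplitudes, this means that the sources are divided into $T$ groups and each snapshot activates one group.

\begin{thm}\label{thm:design}
Let $s_0=\lfloor(n-1)/R\rfloor$. Every amplitude matrix satisfies $\cD(\A,\sigma)\gtrsim\Omega^{-1}\sigma^{1/(n+s_0)}$. Every on--off design satisfies $\cD(\A,\sigma)\asymp\Omega^{-1}\sigma^{1/(n+s_0)}$.
\end{thm}

Let $R$ be even and $n$ large compared with $R$. The excess over $n$ is then about $n/R$ for an on--off design and about $2n/R$ for a generic matrix. The design wins although many of its rows coincide. Its advantage is not robust, however. By Theorem \ref{thm:generic}(ii), \emph{every} amplitude matrix has $\bar s(\A)\ge2\lfloor s_*/2\rfloor$. By Theorem \ref{thm:main}(iii), no choice of amplitudes beats this value uniformly over small perturbations.

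\section{Multi-dimensional case}\label{sec:hd}
Now let $\cO\subset\R^d$ be the closed ball of radius $\frac{c_0n\pi}{4\Omega}$ about the origin. The data are
\[
\Y(\omega)=\sum_ja_je^{iy_j\cdot\omega}+\W(\omega),\qquad\|\W(\omega)\|<\sigma,\qquad|\omega|\le\Omega,
\]
where $|\cdot|$ is the Euclidean norm. Admissible sets and $\cD(\A,\sigma)$ are defined as before.

\begin{thm}\label{thm:hd}
In $\R^d$, Theorem \ref{thm:stab} holds for admissible sets, with $C(n,s)$ replaced by $(2n^2)^{n+s}C(n,s)$. Theorems \ref{thm:main} and \ref{thm:design} hold as stated, with constants independent of $d$.
\end{thm}

\section{A uniform estimate in Vandermonde space}\label{sec:key}
Suppose that $\A$ has no relation of order $s+1$. For a cluster of fixed shape and size $\delta$, one of the first $s+1$ sums in \eqref{eq:rel} is then at least a multiple of $\delta^s\|w\|_\infty$. Compactness does not make this uniform in the shape, because the nodes may collide at many different rates. The next theorem gives the uniform statement. Its proof selects nodes greedily, in the manner of Leja points \cite{Reichel}.

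\begin{thm}\label{thm:key}
Let $\A$ be an amplitude matrix, $0\le s\le n-1$ and $\kappa=\rho_s(\A)m_{\min}$. Let $0<\delta\le1$, and let $x_1,\dots,x_n\in[-1,1]$ satisfy $|x_j-x_l|\ge\delta$ for $j\ne l$. Then for all $w\in\R^n$,
\begin{equation}\label{eq:key}
\max_{0\le k\le s}\Big\|\sum_jw_jx_j^ka_j\Big\|\ge\frac\kappa2\Big(\frac{\delta}{8n}\Big)^s\|w\|_\infty .
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1.} We may assume $w\ne0$ and $\rho:=\rho_s(\A)>0$. Multiplying rows by positive numbers preserves $\cZ_{s+1}$, and hence $\rho$. Replacing $a_j$ by $a_j/\|a_j\|$ and $w_j$ by $w_j\|a_j\|$, we may therefore assume $\|a_j\|=1$ for all $j$. Put $\epsilon=2^{-s-1}\rho\le1/2$.

Start with $f_0=1$. Given a monic polynomial $f_k$ of degree $k$ with $H_k:=\max_j|w_jf_k(x_j)|>0$, choose an index $j_k$ attaining the maximum and set
\[
u_k(j)=\frac{w_jf_k(x_j)}{H_k},\qquad r_k=\sum_ju_k(j)a_j .
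\]
If $\|r_k\|\ge\epsilon$, stop. Otherwise put $f_{k+1}=(x-x_{j_k})f_k$. In this case $\|r_k\|<1/2$, while the term of $r_k$ with $j=j_k$ has norm one. So some $j\ne j_k$ has $|u_k(j)|\ge1/(2n)$, and
\begin{equation}\label{eq:H}
H_{k+1}\ge\frac{\delta}{2n}H_k>0 .
\end{equation}

\textbf{Step 2.} We show that the process stops at some $k\le s$. Suppose instead that $\|r_k\|<\epsilon$ for $0\le k\le s$. We have $u_k(j_l)=0$ for $l<k$, $|u_k(j_k)|=1$, and $|u_k(j)|\le1$ for all $j$. Hence $j_0,\dots,j_s$ are distinct, and the triangular system
\[
\sum_{l=k}^su_k(j_l)\,b_l=r_k,\qquad0\le k\le s,
\]
has a solution $b_0,\dots,b_s\in V$. It satisfies $\|b_k\|<\epsilon+\sum_{l>k}\|b_l\|$, so $\|b_k\|<2^{s-k}\epsilon<\rho$.

Form $\A'$ by replacing each $a_{j_l}$ with $a_{j_l}-b_l$. Then $\sum_jw_jf_k(x_j)a'_j=0$ for $0\le k\le s$. The $f_k$ span the polynomials of degree at most $s$, so $\A'\in\cZ_{s+1}$. This contradicts \eqref{eq:rho}.

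\textbf{Step 3.} Let $k\le s$ be the stopping index. By \eqref{eq:H},
\[
\Big\|\sum_jw_jf_k(x_j)a_j\Big\|\ge\epsilon H_k\ge\epsilon\Big(\frac\delta{2n}\Big)^k\|w\|_\infty .
\]
The roots of $f_k$ lie in $[-1,1]$, so the absolute values of its coefficients sum to at most $2^k$. The left side of \eqref{eq:key} is therefore at least
\[
\epsilon\Big(\frac\delta{4n}\Big)^k\|w\|_\infty\ge\frac\rho2\Big(\frac\delta{8n}\Big)^s\|w\|_\infty .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:stab}, \ref{thm:design} and \ref{thm:hd}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:stab}}
\begin{proof}
The only property of $\A$ that we use is \eqref{eq:key}, with $\kappa=\rho_s(\A)m_{\min}$.

\textbf{Step 1.} Order the $y_j$ increasingly, and put $x_j=\tan(hy_j)$ and $c_j=\cos^N(hy_j)$. Since $|hy|\le\pi/8$ on $\cO$,
\[
|x_j|\le\sqrt2-1,\qquad c_j\ge2^{-n/2},\qquad x_{j+1}-x_j\ge\delta:=hd_{\min},
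\]
and $\delta<1$. The frequencies in \eqref{eq:moments} lie in $[-\Omega,\Omega]$, and $\sum_l|\beta_{k,l}|\le1$. Hence
\begin{equation}\label{eq:merr}
\Big\|M_k-\sum_jc_jx_j^ka_j\Big\|\le\sigma,\qquad0\le k\le2n-1 .
\end{equation}

Call $p$ \emph{good} if it is feasible in \eqref{eq:convex} and $\mathcal E(p)\le2^{n/2}\sigma$. Every monic polynomial of degree $n$ with all roots in $[1-\sqrt2,\sqrt2-1]$ is feasible. By \eqref{eq:merr}, $q=\prod_j(x-x_j)$ is good, and so is every minimizer of \eqref{eq:convex}.

Next consider an admissible set with at most $n$ points. It satisfies \eqref{eq:merr} with its own locations and amplitudes. Let $p$ be monic of degree $n$ with roots $\tan(h\widehat y_l)$, where one root is repeated if there are fewer than $n$ points. For the empty set take $p=x^n$. Then $p$ is good.

Since $\arctan$ is $1$-Lipschitz, it suffices to show that a good polynomial has $n$ distinct real roots, one within $\eta\delta$ of each $x_j$.

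\textbf{Step 2.} Let $p$ be good. By \eqref{eq:merr},
\[
\Big\|\sum_jc_jp(x_j)x_j^la_j\Big\|\le2^{n/2+1}\sigma,\qquad0\le l\le n-1 .
\]
Applying \eqref{eq:key} to $w_j=c_jp(x_j)$ gives $|p(x_j)|\le2^{n+2}(8n/\delta)^s\sigma/\kappa$. Moreover $|q'(x_j)|\ge(j-1)!\,(n-j)!\,\delta^{n-1}$. Therefore
\[
\Gamma:=\sum_j\Big|\frac{p(x_j)}{q'(x_j)}\Big|\le\frac{2^{2n+1}(8n)^s}{(n-1)!\,\delta^{n+s-1}}\cdot\frac\sigma\kappa\le\eta\delta<\frac\delta2 .
\]
The middle inequality uses $\delta=\Omega d_{\min}/(2c_0n)$ and $n^n/(n-1)!\le ne^n$.

\textbf{Step 3.} Both $p$ and $q$ are monic of degree $n$, so
\[
\frac{p(z)}{q(z)}-1=\sum_l\frac{p(x_l)}{q'(x_l)(z-x_l)} .
\]
Let $\Gamma<t<\delta/2$. On the circle $|z-x_j|=t$ the right side has modulus at most $\Gamma/t<1$. By Rouch\'e's theorem, $p$ has exactly one root in each of these $n$ disjoint discs. The root is real because $p$ is real. Letting $t$ decrease to $\Gamma$ finishes the proof.
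\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:design}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\bar s(\A)\le s\le n-1$, Theorem \ref{thm:stab} gives
\begin{equation}\label{eq:Dup}
\cD(\A,\sigma)\le\frac1\Omega\Big(\frac{2C(n,s)\,\sigma}{\rho_s(\A)m_{\min}}\Big)^{\frac1{n+s}} .
\end{equation}
For the lower bound, let $\sigma$ be small. Apply Proposition \ref{prop:lower} with $\theta=1/2$ and $K(\Omega\tau)^{n+s(\A)}=\sigma$, and take $\W=0$. The set $\{\widehat y_l\}$ is admissible and does not resolve the sources. So $\cD(\A,\sigma)\ge\tau$, which proves (i).

By the Tarski--Seidenberg theorem, each $\cZ_s$ is semialgebraic. The boundary of a semialgebraic set has measure zero \cite[Chapter 2]{BCR}. If $s(\A)<\bar s(\A)$, then $\A$ lies on the boundary of $\cZ_{\bar s(\A)}$. With \eqref{eq:deg}, this proves (ii).

For (iii), put $s=\bar s(\A)$. Let $U$ have compact closure disjoint from $\overline{\cZ_{s+1}}$. Then $\rho_sm_{\min}$ is bounded below on $U$, so \eqref{eq:Dup} is uniform there. Also $U$ contains a matrix of $\cZ_s$, to which the lower bound in (i) applies.
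\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Fix any distinct $x_j$. For $s=s_0$, the system \eqref{eq:rel} consists of $s_0R<n$ real linear equations in $w$. So $s(\A)\ge s_0$, and Theorem \ref{thm:main}(i) gives the lower bound.

Now let $\A$ be an on--off design, and let $x,w,\delta$ be as in Theorem \ref{thm:key}. Choose $j$ with $|w_j|=\|w\|_\infty$. Let $I$ be the set of $l\ne j$ with $a_l=a_j$, so that $|I|\le\lceil n/R\rceil-1=s_0$. Put $f=\prod_{l\in I}(x-x_l)$. The real coordinate of $\sum_lw_lf(x_l)a_l$ along $a_j$ is $w_jf(x_j)$. Hence
\[
\max_{k\le s_0}\Big\|\sum_lw_lx_l^ka_l\Big\|\ge(\delta/2)^{s_0}\|w\|_\infty .
\]
Thus \eqref{eq:key} holds with $s=s_0$ and $\kappa=1$. The proof of Theorem \ref{thm:stab} then gives the upper bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hd}}
We reduce the dimension by projection, as in \cite{LZ2,LYSPA}, but we use a single line. Bang's plank theorem \cite{Bang} states that slabs of total width less than $2$ cannot cover the unit ball. By compactness, for any $m$ vectors $u_i\in\R^d$ there is a unit vector $v$ with $|v\cdot u_i|\ge|u_i|/m$ for all $i$.

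\begin{proof}
Let $\eta$ be the quantity in \eqref{eq:eta}, and assume $(2n^2)^{n+s}\eta<1/2$. Let $\{\widehat y_l\}$ be admissible with at most $n$ points. Choose a unit vector $v$ with $|v\cdot u|\ge|u|/(2n^2)$ for all differences $u=y_j-y_l$ and $u=y_j-\widehat y_l$.

The restriction of $\Y$ to $\R v$ is one-dimensional data for the sources $v\cdot y_j$. They have amplitude matrix $\A$ and separation at least $d_{\min}/(2n^2)$, and the set $\{v\cdot\widehat y_l\}$ is admissible for them. By Theorem \ref{thm:stab}, for each $j$ there is an $l$ with
\[
|y_j-\widehat y_l|\le2n^2\,|v\cdot(y_j-\widehat y_l)|\le(2n^2)^{n+s}\eta\,d_{\min}<d_{\min}/2 .
\]
Different $j$ must have different $l$. This proves the stability statement. The same argument applies to on--off designs with $s=s_0$ and $\kappa=1$, so all the upper bounds follow.

For the lower bounds, place the configurations of Proposition \ref{prop:lower} on the first coordinate axis. Their Fourier transforms depend only on the first coordinate of $\omega$, so \eqref{eq:lower} still holds.
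\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:geom}
Throughout this section, $V=\R^R$ and $2\le R<n$.

\subsection{Counting parameters}
\begin{lem}\label{lem:dim}
The set $\cZ_{s_*+1}$ lies in the zero set of a nonzero real homogeneous polynomial of degree at most $n^{5n}$.
\end{lem}

\begin{proof}
\textbf{Step 1.} Put $k=s_*+1$. Then $2\le k\le n-1$ and $2n-4<kR<3n$. Let $\A$ have nonzero rows and a relation $(x,w)$ of order $k$. By invertibility of Vandermonde matrices, the support of $w$ has $m\ge k+1\ge3$ elements. Suppose that it is $\{1,\dots,m\}$.

For $2\le j\le m$ put $u_j=(x_j-x_1)^{-1}$ and $v_j=w_j(x_j-x_1)^{k-1}$. Testing the relation against $(x-x_1)^{k-1-l}$ gives
\begin{equation}\label{eq:normal}
\sum_{j=2}^mv_ju_j^la_j=0\quad(0\le l\le k-2),\qquad\sum_{j=2}^mv_ju_j^{k-1}a_j=\lambda a_1,
\end{equation}
with $\lambda=-w_1\ne0$. An invertible affine change of the $u_j$, or a common rescaling of the $v_j$, only rescales $\lambda$. So we may assume $u_2=0$, $u_3=1$ and $\lambda=1$. This leaves $2m-4$ parameters.

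\textbf{Step 2.} Consider the complex solutions $(u,v,\A)$ of the normalized system \eqref{eq:normal} with distinct $u_j$ and nonzero $v_j$. For fixed $(u,v)$, the $kR$ linear equations in $\A$ are independent, because $m-1\ge k$. These solutions therefore form a vector bundle over an irreducible base, of total dimension
\[
2m-4+nR-kR<nR .
\]
The bundle is Zariski open in the set of all complex solutions, so its closure is an irreducible component of that set. There are fewer than $3n$ equations, each of degree at most $n$. By B\'ezout's inequality the component has degree at most $n^{3n}$.

Linear projection does not increase the degree, and a proper subvariety of degree $D$ lies in a hypersurface of degree at most $D$ \cite{Heintz}. So the matrices $\A$ in question annihilate a nonzero polynomial of degree at most $n^{3n}$. Its real or imaginary part is a nonzero real polynomial that vanishes on the real ones.

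Multiply these polynomials over all supports. Multiply also by one coordinate of each row, to cover the matrices with a zero row. The product vanishes on $\cZ_k$ and has degree at most $2^nn^{3n}+n\le n^{5n}$. Since $\cZ_k$ is a cone, each homogeneous component of the product vanishes on it.
\end{proof}

\subsection{Rational curves through general points}
A \emph{marked curve of degree $\nu$ through} $\xi_1,\dots,\xi_n\in\mathbb{CP}^{R-1}$ is a morphism $f:\mathbb{CP}^1\to\mathbb{CP}^{R-1}$ of degree $\nu$, together with distinct points $z_j$ such that $f(z_j)=\xi_j$. Marked curves are taken up to reparametrization. ``General'' means outside a proper algebraic subset. We use four published results.

\begin{itemize}
\item[(C1)] Let $R\ge4$, $\nu\ge R-1$ and $(R-2)n\le R(\nu+1)-4$. Then there is a marked curve of degree $\nu$ through $n$ general points of $\mathbb{CP}^{R-1}$. This is the genus zero case of \cite[Corollary 1.4]{ALY}.

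\item[(C2)] Let $R\ge4$ be even and $m\ge1$. The number of marked curves of degree $\nu=m(R-2)+1$ through $mR+2$ general points of $\mathbb{CP}^{R-1}$ is finite and odd.

This number is a genus zero Gromov--Witten invariant \cite[Lemma 14]{FP}. Its parity is given by \cite[Corollary 1.4(1)]{GZ}, applied to $k=mR/2+1$ pairs of constraints of codimension $R-1$. The hypotheses there are that $\nu$ and $R-1$ are odd and that $k(R-1)=\frac R2(\nu+1)-2+k$, and they hold. The corollary is stated for the signed real count, which has the parity of the complex count \cite[Sections 1 and 2]{GZ}.

\item[(C3)] Through $3\nu-1$ general points of $\mathbb{RP}^2$ there passes an irreducible real rational curve of degree $\nu$, smooth at these points \cite{IKS}.

\item[(C4)] For $l\ge2$, there is a nonempty open set of $4l$-tuples in $\mathbb{RP}^3$ that lie on no irreducible real rational curve of degree at most $2l$ \cite[Proposition 8 and Theorem 10]{Kollar}. The case $l=2$ is due to Mikhalkin.
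\end{itemize}

\begin{lem}\label{lem:real}
Suppose that a marked curve of degree $\nu$ through the real points $[a_1],\dots,[a_n]$ is equivalent to its complex conjugate. Then $\deg(\A)\le\nu$.
\end{lem}

\begin{proof}
Choose the parameter so that $(z_1,z_2,z_3)=(0,1,\infty)$. A reparametrization that takes the marked curve to its conjugate fixes these three points, so it is the identity. Hence $f$ and all $z_j$ are real. After a real M\"obius transformation, the $z_j$ are finite real numbers $x_j$. Then $f=[P]$ for a real vector polynomial $P$ of degree at most $\nu$, and $P(x_j)\in\R a_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
\begin{proof}
By Lemma \ref{lem:dim}, $s(\A)\le s_*$ outside a closed set of measure zero. We use two monotonicity properties. Adding a row cannot decrease $s(\A)$, since $w$ may be extended by zero. Deleting a row cannot increase $\deg(\A)$, since the same polynomial may be used.

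\textbf{Step 1.} Let $R=2$. For almost every $\A$ the rows are pairwise independent. Choose a basis $b,b'$ with $b'$ parallel to no row. The line $P(x)=b+xb'$ meets the lines $\R a_j$ at distinct parameters. Hence $s(\A)\ge n-2=s_*$, which proves all claims for $R=2$.

\textbf{Step 2.} We prove (ii) for even $R\ge4$. Put $m=\lfloor s_*/2\rfloor$. We may assume $m\ge1$. Then $n_0:=mR+2\le n$. A proper complex algebraic set meets the real points in a set of measure zero. So for almost every $\A$, the points $[a_1],\dots,[a_{n_0}]$ are general in the sense of (C2).

Complex conjugation is an involution of the set of marked curves of degree $\nu=m(R-2)+1$ through these points. The set has odd cardinality, so the involution has a fixed point. By Lemma \ref{lem:real} and \eqref{eq:deg}, the first $n_0$ rows have a relation of order $n_0-1-\nu=2m$. Hence $s(\A)\ge2m$.

\textbf{Step 3.} We prove (iii). For $R=3$, put $\nu=\lceil(n+1)/3\rceil$ and add generic rows until there are $3\nu-1$. The normalization of the curve in (C3) is a marked curve equivalent to its conjugate. So for almost every $\A$ we have $\deg(\A)\le\nu$, and $s(\A)\ge n-1-\nu=s_*$.

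For $R=4$ we have $s_*=\lfloor n/2\rfloor-1$. If $n\equiv2$ or $3\pmod4$, then $s_*$ is even and (ii) applies. If $n=4l+1$, add one generic row. By (ii), the enlarged matrix has a relation of order $2l$, so its degree is at most $2l+1$. Hence $\deg(\A)\le2l+1$ and $s(\A)\ge2l-1=s_*$.

\textbf{Step 4.} We complete (i). By (iii) we may assume $R\ge4$. Put $\nu=n-1-s_*$. The inequality $(R-2)n\le R(\nu+1)-4$ is equivalent to $Rs_*\le2n-4$, so it holds. We also have $\nu\ge R-1$. For $s_*=1$ this follows from $n>R$. For $s_*\ge2$ it follows from $n-s_*-R\ge(s_*-2)(R-2)/2$.

By (C1), the polynomial map
\[
(P,x,\lambda)\longmapsto\big(\lambda_jP(x_j)\big)_{j=1}^n,\qquad\deg P\le\nu,
\]
is dominant over $\C$. Its differential is therefore surjective on a nonempty Zariski open set. That set contains a real point with $P\ne0$, distinct $x_j$ and nonzero $\lambda_j$. The real map is open near this point, so $\cZ_{s_*}$ has nonempty interior. Removing the hypersurface of Lemma \ref{lem:dim} leaves a nonempty open set on which $s(\A)=s_*$.

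\textbf{Step 5.} We prove (iv). Here $n=4l$ with $l\ge2$, and $s_*=2l-1$. Apply Lemma \ref{lem:dim} to the submatrices with $n-1$ rows. Outside a closed set of measure zero, none of them has a relation of order $2l-1$. A relation of this order for $\A$ must then have all $w_j\ne0$. By \eqref{eq:dual}, it gives a real rational curve of degree at most $2l$ through all the points $[a_j]$.

This is impossible on the open set in (C4). So $s(\A)\le2l-2$ almost everywhere on that set, and (ii) gives equality. A semialgebraic set of positive measure has nonempty interior, so $s_*-1$ is taken on an open set. The value $s_*$ is covered by (i).
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
As in the lower bounds of \cite{BGY,LZ,LYSPA}, we move the sources while keeping their low moments fixed. Free amplitudes match $n$ moments, and the relation matches $s$ more in all snapshots at once.

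\begin{proof}
\textbf{Step 1.} Take a relation $(x,w)$ of order $s$, scaled so that $\min_{j\ne l}|x_j-x_l|=1$. Put $L=1+\max_j|x_j|$ and $\tau_0=1/L$. Then $[-\tau L,\tau L]\subset\cO$. Let $q=\prod_j(x-x_j)$, and let $r\ne0$ be the real polynomial of degree less than $n$ with $r(x_j)=w_j$.

Let $\Lambda$ be the set of $\lambda\in\R$ for which $q+\lambda r$ has a root in each of the disjoint intervals $(x_j-\theta,x_j+\theta)$. These are then all of its roots, and they are simple. So $\Lambda$ is open and bounded, and it contains $0$. Put $\lambda_*=\sup\Lambda$, which does not belong to $\Lambda$. Passing to the limit gives
\[
p:=q+\lambda_*r=\prod_l(x-\widehat x_l),\qquad\widehat x_l\in[x_l-\theta,x_l+\theta],
\]
with $|\widehat x_{j_0}-x_{j_0}|=\theta$ for some $j_0$. Set $\widehat y_l=\tau\widehat x_l$. Since $\theta\le1/2$, we have $\max_j\min_l|y_j-\widehat y_l|=\theta\tau$. Moreover $p(x_j)=\lambda_*w_j$ and $|p(x_j)|\le\theta(2L)^{n-1}$.

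\textbf{Step 2.} Let $g_\omega(y)$ be the divided difference of $t\mapsto e^{i\omega t}$ at the nodes $\widehat y_1,\dots,\widehat y_n,y$. By the Hermite--Genocchi formula, it is continuous in $\omega$ and in the nodes, and $|g_\omega^{(s)}(y)|\le\Omega^{n+s}$ for $|\omega|\le\Omega$. Define
\[
G(\omega)=\sum_j\Big(\prod_l(y_j-\widehat y_l)\Big)g_\omega(y_j)\,a_j=\tau^n\sum_jp(x_j)\,g_\omega(\tau x_j)\,a_j .
\]
By \eqref{eq:rel}, the Taylor polynomial of $g_\omega$ at $0$ of degree less than $s$ contributes nothing to this sum. Therefore
\begin{equation}\label{eq:G}
\|G(\omega)\|\le\theta(\Omega\tau)^{n+s}(2L)^{n-1}L^s\sum_j\|a_j\| .
\end{equation}

The $\widehat y_l$ are distinct if $\theta<1/2$. If $\theta=1/2$, move each $\widehat y_l$ with $l\ne j_0$ slightly towards $y_l$. This makes the points distinct and keeps $\max_j\min_l|y_j-\widehat y_l|=\theta\tau$. By continuity, \eqref{eq:G} then holds with its right side doubled.

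\textbf{Step 3.} Let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials of the nodes $\widehat y_l$, and put $\widehat a_l=\sum_j\ell_l(y_j)a_j\in V$. The interpolation error formula gives
\[
\sum_ja_je^{iy_j\omega}-\sum_l\widehat a_le^{i\widehat y_l\omega}=G(\omega),
\]
which proves \eqref{eq:lower}. For $\theta\le1/4$, the matrix $(\ell_l(y_j))$ does not depend on $\tau$. It is a smooth function of $\widehat x$ on the cube $|\widehat x_l-x_l|\le1/4$, and it is the identity at $\widehat x=x$. Hence $\|\widehat a_j-a_j\|\le K\theta$ after enlarging $K$.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}
\begin{proof}
Let $\Sigma\subset\R^m$ be the zero set of a nonzero homogeneous polynomial of degree at most $D$, and let $g$ be a standard Gaussian vector. By \cite[Theorem 1.1]{BCL},
\[
\mathbb P\{\operatorname{dist}(g,\Sigma)\le\epsilon\|g\|_2\}\le26\,Dm\epsilon,\qquad\epsilon>0 .
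\]
We apply this to the hypersurface of Lemma \ref{lem:dim}, with $m=nR\le n^2$. By \eqref{eq:rho}, the Euclidean distance from $\A$ to $\cZ_{s_*+1}$ is at most $\sqrt T\rho_{s_*}(\A)\|\A\|_{\mathrm F}$. Hence
\[
\mathbb P\{\rho_{s_*}(\A)\le\epsilon\}\le26\,n^{5n+5/2}\epsilon .
\]
Looking at one coordinate of each row gives $\mathbb P\{m_{\min}\le\epsilon\}\le n\epsilon$. Since $n\ge3$, with probability at least $1-\gamma$ we have
\[
\rho_{s_*}(\A)\,m_{\min}\ge\frac{\gamma^2}{104\,n^{5n+7/2}}\ge\gamma^2n^{-8n}.
\]
The proposition follows from \eqref{eq:Dup} and the inequality $2C(n,s)\le(16c_0n^2)^{n+s}$.
\end{proof}

\end{document}
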